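# On the Limits of Comparison-Based Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk Metropolis algorithms, their multiple-try and lifted versions, and practical slice samplers choose each displacement using discrete information about the current state. Suppose that this information has entropy at most $h$ per step and that the sampler is stationary. For every target density on $\mathbb R^d$ we construct $d$ orthonormal functions whose average lag-$k$ autocorrelation is at least $1-4kh/d$, provided that any auxiliary variable is independent of the state. The sampler need not be reversible, and the constant 4 is optimal. We deduce lower bounds on Monte Carlo variances and on the cost of a regeneration tour. If the sampler may also use the positions of $m$ independent draws from the target, relative to its current state, then its spectral gap is at most of order $hm/d$ with high probability when $d$ is large. This order is also attained.

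## 1 Introduction

Let $\pi$ be a probability density on $\mathbb R^d$, and suppose that $E_\pi g$ is estimated by the average $\bar g_n=n^{-1}\sum_{j=0}^{n-1}g(X_j)$ along a Markov chain $\Phi=\{X_0,X_1,\dots\}$ with kernel $P$ and invariant density $\pi$. The accuracy of the estimate is governed by

$$\gamma_g^2=\lim_{n\to\infty}n\operatorname{Var}(\bar g_n),$$

computed for the stationary chain. Regenerative simulation estimates $\gamma_g^2$ from a minorization

$$P(x,\cdot)\ge s(x)\,Q(\cdot),\qquad E_\pi s>0, \tag{1}$$

which cuts the path into independent tours of mean length $1/E_\pi s$ [Mykland, Tierney, and Yu, 1995]. The method is justified by the following result of Hobert, Jones, Presnell, and Rosenthal [2002].

**Theorem 1.** *If a Harris ergodic chain satisfies (1) and is geometrically ergodic, and if $E_\pi|g|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, then the length of a tour and the sum of $g$ over a tour have finite second moments.*

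Theorem 1 makes the standard errors valid. It leaves open how large they are and how much work a tour takes. Both usually grow with $d$ for Metropolis algorithms and practical slice samplers. Can this be avoided by a favorable target, a better proposal, a nonreversible design, or training on a pilot sample?

Existing answers concern particular targets and algorithms. Roberts, Gelman, and Gilks [1997] derived the time scale $d$ for random walk Metropolis with normal increments on smooth product targets. Andrieu, Lee, Power, and Wang [2024] obtained a spectral gap of order $1/d$ for suitably scaled normal increments on smooth, strongly log-concave targets. For the same targets, Pozza and Zanella [2024] showed that a reversible sampler choosing among $K$ normal increments has gap at most $C\kappa(\log K+\log d)^2/d$, where $\kappa$ is the condition number.

Brown and Jones [2024] bound the convergence rate of general accept-reject chains through their acceptance probabilities, and Qin and Hobert [2021] study the limitations of one-step drift and minorization. There are also query lower bounds for the hardest target in a class [Chewi et al., 2024]. Of these, the closest in spirit is the information-theoretic approach of Liu [2026].

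Our bounds hold for each density $\pi$ separately, with no smoothness, convexity or moment condition. They apply to stationary samplers that choose their displacements using discrete answers about the current state. In terms of yes-or-no comparisons, they say the following.

1. An untrained sampler, reversible or not, needs order $d$ comparisons to decorrelate and order $d$ comparisons per regeneration tour.
2. If it is reversible, some function costs order $d$ comparisons per effective draw. Without reversibility the same holds up to a factor $\log d$, provided that the relaxation time is polynomial in $d$.
3. After training on the positions of $m$ exact draws, order $d/m$ comparisons are still needed to decorrelate, with high probability. This is so even if $\pi$ is known exactly up to translation.

Section 2 defines the class of samplers and states the results, and Section 3 proves them. Section 4 applies them to Metropolis and slice samplers and examines their sharpness.

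## 2 Information, Autocorrelation, and Regeneration

All random elements take values in standard Borel spaces, and logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $D$ for relative entropy. Coordinates are superscripts, with $x^{<i}=(x^1,\dots,x^{i-1})$. The standard normal density and distribution function are $\phi$ and $\Psi$.

Consider the recursion

$$X_{n+1}=X_n+z(V_n,\xi_{n+1},A_{n+1}),\qquad V_{n+1}=v(V_n,\xi_{n+1},A_{n+1}). \tag{2}$$

Here $V_n$ is the *memory* of the algorithm, which may be absent. The *seed* $\xi_{n+1}$ contains the random numbers for one step. The *answer* $A_{n+1}$ takes values in a countable set and records what the algorithm learns during that step.

**Definition.** Let $0<h<\infty$. We call (2) a *sampler of cost $h$* for $\pi$ if

(a) the process $(X_n,V_n)$ is stationary and $X_n\sim\pi$;

(b) for each $n$, the sequence $(\xi_{n+1},\xi_{n+2},\dots)$ is independent of $(X_n,V_n)$;

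(c) $H(A_{n+1}\mid V_n,\xi_{n+1})\le h$ for each $n$.

The sampler is *untrained* if $V_n$ is independent of $X_n$.

The measurable functions $z$ and $v$ may depend on $\pi$, and the answers may be produced by any mechanism. For random walk Metropolis, the seed contains the proposed increment and the answer says whether it is accepted, so $h=\log2$. A direction variable that is independent of the state in equilibrium is an example of untrained memory.

More generally, let the answer be the string of replies to adaptively chosen yes-or-no questions, where the decision to stop asking depends only on the memory, the seed and the replies so far. Given the memory and the seed, the possible strings form a prefix code. Shannon's source coding bound then allows us to take

$$h=c\log 2, \tag{3}$$

where $c$ is the mean number of questions per step.

We next construct the slow functions. Suppose that a random vector $X$ has a conditional density given $V$, and let $F_i$ be the conditional distribution function of $X^i$ given $(X^{<i},V)$. The vector $U(X\mid V)$ of *normal scores* has coordinates

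$$U^i(X\mid V)=\Psi^{-1}\big(F_i(X^i\mid X^{<i},V)\big),\qquad i=1,\dots,d.$$

This is the transformation of Rosenblatt [1952] and Knothe [1957], and $U(X\mid V)\sim \mathrm N(0,I_d)$. Here is our main result.

**Theorem 2.** *Let $\pi$ be any density on $\mathbb R^d$. Consider a sampler of cost $h$ for which $X_0$ has a conditional density given $V_0$, and put $U_n=U(X_n\mid V_n)$. Then for every $k\ge1$,*

$$r_k:=\frac1d\sum_{i=1}^d\operatorname{Corr}(U_0^i,U_k^i)\ \ge\ 2e^{-2kh/d}-1\ \ge\ 1-\frac{4kh}{d}. \tag{4}$$

*In particular,*

$$E|U_k-U_0|^2\le 8kh. \tag{5}$$

For an untrained sampler, $U_n=u(X_n)$ for a map $u=(u^1,\dots,u^d)$ determined by $\pi$ alone. Thus the same $d$ functions serve for every untrained sampler. They have moments of all orders, so they meet the moment condition of Theorem 1.

**Theorem 3.** *Let $\pi$ be any density on $\mathbb R^d$, and consider an untrained sampler of cost $h$.*

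*(i) If $(X_n,V_n)$ is a reversible Markov chain, then its spectral gap is at most $4h/d$, and*

$$\frac1d\sum_{i=1}^d\gamma^2_{u^i}\ \ge\ \frac1{e^{2h/d}-1}\ \ge\ \frac d{2h}-\frac12.$$

*(ii) For every integer $n$ with $\max(3,d/h)\le n\le e^{d/2}$, there is a bounded nonconstant $g$ such that*

$$\frac{n\operatorname{Var}(\bar g_n)}{\operatorname{Var}_\pi g}\ \ge\ \frac{d}{5h\log n}-1.$$

*(iii) Let $T$ be a positive integer with $8T^2\le e^{d/2}$. Suppose that $|\operatorname{Corr}(g(X_0),g(X_k))|\le2^{-\lfloor k/T\rfloor}$ for all $k$ and all nonconstant $g\in L^2(\pi)$. Then some bounded nonconstant $g$ satisfies*

$$\frac{\gamma_g^2}{\operatorname{Var}_\pi g}\ \ge\ \frac{d}{5h\log(8T^2)}-2.$$

*(iv) Suppose that $(X_n,V_n)$ is a Markov chain whose $k$-step kernel satisfies a minorization of the form (1). Let $L=1/E\,s(X_0,V_0)$ be the mean tour length of the $k$-step chain. Then*

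$$khL+\log(eL)\ \ge\ \frac d2\log2.$$

*Remark 1.* Only part (i) assumes reversibility. Lifting can replace diffusive motion by ballistic motion [Diaconis, Holmes, and Neal, 2000], so one might hope to reduce the time scale $d$ to $\sqrt d$. By (5), no untrained sampler of bounded cost does this on any target.

*Remark 2.* Suppose that a step asks $c\ge1$ questions on average, so that a tour asks $C=kcL$ on average. Then (3) and part (iv) give $C+\log_2(eC)\ge d/2$, however $k$, $s$ and $Q$ are chosen.

Many algorithms use a pilot sample to locate the target. We give them ideal training data, namely independent draws $Y=(Y_1,\dots,Y_m)$ from $\pi$. A sampler is *trained on $m$ draws* if

$$V_n=(Y_1-X_n,\dots,Y_m-X_n,\,B_n),$$

where $B_n$ is an optional auxiliary variable and $X_n$, $Y$ and $B_n$ are mutually independent for each $n$. The independence of $X_n$ and $Y$ says that the sampler has the correct target for almost every pilot sample. Define

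$$G_k(Y)=\inf_g\frac{E\big[(g(X_k)-g(X_0))^2\mid Y\big]}{2\operatorname{Var}_\pi g},$$

where $g$ ranges over nonconstant elements of $L^2(\pi)$. This is measurable because $L^2(\pi)$ is separable. Given $Y$, the supremum of the lag-$k$ autocorrelations is $1-G_k(Y)$. If $(X_n)$ is a reversible Markov chain given $Y$, then $G_1(Y)$ is its spectral gap, and the supremum of $\gamma_g^2/\operatorname{Var}_\pi g$ is $2/G_1(Y)-1$.

**Theorem 4.** *Let $\pi$ be any density on $\mathbb R^d$, and consider a sampler of cost $h$ trained on $m\ge1$ draws. Then for every $k\ge1$ and $\eta>0$,*

$$\Pr\big(G_k(Y)\ge\eta\big)\ \le\ 4\sqrt{\frac{khm}{\eta d}}+\frac1{\sqrt{2d}}.$$

Thus, at bounded cost per step, a spectral gap that stays bounded away from zero with fixed probability as $d\to\infty$ requires a pilot sample of size at least of order $d$.

*Remark 3.* The use of relative positions is natural for a fitting procedure that commutes with translations. The theorem also applies to an algorithm that uses absolute coordinates and is valid for all translates of $\pi$. Run it on the translate whose origin lies at a further independent draw from $\pi$. Every coordinate it sees is then a function of the relative positions of $m+1$ draws, so Theorem 4 holds with $m+1$ in place of $m$.

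*Remark 4.* The results do not cover displacements computed from exact gradients or other real-valued feedback, tuning by numerical optimization of $\pi$, or nonstationary adaptation. They show that slow functions exist, and a particular function of interest may be faster. We do not know whether the logarithms in parts (ii) and (iii) of Theorem 3 are needed.

## 3 Proof of the Main Results

The idea is to condition on everything the algorithm has seen during $k$ steps. The displacement is then a known vector, so $X_0$ and $X_k$ have the same conditional normal scores. If the algorithm has learned little, these common scores must be close to both $U_0$ and $U_k$.

The first two lemmas are versions of the computation behind the transportation inequality of Talagrand [1996]. Rioul [2017] used triangular transport in a related way to prove the entropy power inequality.

**Lemma 1.** *Let $\mu$ be a density on $\mathbb R$ with distribution function $F$, second moment $m_2<\infty$, and $D(\mu\|\phi)<\infty$. Put $S=F^{-1}\circ\Psi$, and let $\zeta\sim\mathrm N(0,1)$. Then*

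$$E[\zeta S(\zeta)]\ge\exp\Big\{\frac{m_2-1}2-D(\mu\|\phi)\Big\}.$$

*Proof.* The function $S$ is nondecreasing, so it is differentiable almost everywhere. Also, $F'=\mu$ outside a Lebesgue null set, which $S(\zeta)$ avoids almost surely. Differentiating $F\circ S=\Psi$ gives $\mu(S(\zeta))S'(\zeta)=\phi(\zeta)$ almost surely. Hence

$$E\log S'(\zeta)=E\log\frac{\phi(\zeta)}{\phi(S(\zeta))}-D(\mu\|\phi)=\frac{m_2-1}2-D(\mu\|\phi).$$

By Tonelli's theorem, $E[\zeta S(\zeta)]=E[\zeta\{S(\zeta)-S(0)\}]=\int\phi\,dS\ge E\,S'(\zeta)$. Jensen's inequality completes the proof. □

**Lemma 2.** *Let $V$ be a function of $W$. Suppose that $X\in\mathbb R^d$ has a conditional density given $V$ and that $J=I(X;W\mid V)<\infty$. Then $X$ has a conditional density given $W$, and*

$$E\big[U(X\mid V)\cdot U(X\mid W)\big]\ge d\,e^{-J/d}.$$

*Proof.* The number $J$ is the expected relative entropy of the law of $X$ given $W$ with respect to its law given $V$. Its finiteness gives the first assertion. Let $p_i$ and $q_i$ be the conditional densities of $X^i$ given $(X^{<i},W)$ and given $(X^{<i},V)$, respectively. By the chain rule,

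$$J=\sum_{i=1}^dJ_i,\qquad J_i=E\,D(p_i\|q_i).$$

Write $U=U(X\mid V)$ and $\zeta=U(X\mid W)$, and condition on $(X^{<i},W)$. Then $\zeta^i$ is standard normal, $X^i$ is almost surely a nondecreasing function of $\zeta^i$, and $U^i$ is a nondecreasing function of $X^i$. The latter function carries $q_i$ to $\phi$ and carries $p_i$ to the conditional law $\mu_i$ of $U^i$. The data processing inequality gives $D(\mu_i\|\phi)\le D(p_i\|q_i)$.

Since $U^i$ is a nondecreasing function of $\zeta^i$ with law $\mu_i$, Lemma 1 yields

$$E[\zeta^iU^i\mid X^{<i},W]\ge\exp\Big\{\frac{E[(U^i)^2\mid X^{<i},W]-1}2-D(p_i\|q_i)\Big\}.$$

Now $E(U^i)^2=1$, so Jensen's inequality gives $E[\zeta^iU^i]\ge e^{-J_i}$. Sum over $i$ and use convexity once more. □

The definition of cost bounds what is learned about the starting point. The next lemma shows that stationarity gives the same bound for the end point. It is the reason that reversibility is not needed.

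**Lemma 3.** *Let $(X,V)$ and $(X',V')$ have the same law, and let $X$ have a conditional density given $V$. Suppose that $V$, $V'$ and $X'-X$ are functions of $W$. If $I(X;W\mid V)<\infty$, then $I(X';W\mid V')=I(X;W\mid V)$.*

*Proof.* Let $q(x\mid v)$ and $p(x\mid w)$ be conditional densities of $X$ given $V$ and given $W$. The conditional density of $X'$ given $W$ is a translate of $p(\cdot\mid W)$, and its value at $X'$ is $p(X\mid W)$. The two informations are therefore the expectations of

$$\ell=\log\frac{p(X\mid W)}{q(X\mid V)}\qquad\text{and}\qquad \ell'=\log\frac{p(X\mid W)}{q(X'\mid V')}.$$

Both have integrable negative parts, since $Ee^{-\ell}\le1$ and $Ee^{-\ell'}\le1$. By hypothesis, $\ell$ is integrable.

Put $R=\log q(X\mid V)$ and $R'=\log q(X'\mid V')$. These are finite almost surely and have the same law, and $R-R'=\ell'-\ell$ has an integrable negative part. Let $R_b$ and $R_b'$ be their projections onto $[-b,b]$. Equality in law gives

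$$E(R_b-R_b')^+=E(R_b-R_b')^-.$$

As $b\to\infty$, the integrands increase to $(R-R')^+$ and $(R-R')^-$. Thus $R-R'$ is integrable with mean zero, and $E\ell'=E\ell$. □

*Proof of Theorem 2.* Let $\xi=(\xi_1,\dots,\xi_k)$, $A=(A_1,\dots,A_k)$ and $W=(V_0,\xi,A)$. By (2), both $V_k$ and $X_k-X_0$ are functions of $W$. Condition (b) gives $I(X_0;\xi\mid V_0)=0$. Since $V_{j-1}$ is a function of $(V_0,\xi,A_1,\dots,A_{j-1})$,

$$I(X_0;W\mid V_0)\le H(A\mid V_0,\xi)\le\sum_{j=1}^kH(A_j\mid V_{j-1},\xi_j)\le kh. \tag{6}$$

By Lemma 3, $I(X_k;W\mid V_k)\le kh$ as well.

Adding a function of $W$ to a random vector does not change its normal scores given $W$. Hence $U(X_0\mid W)=U(X_k\mid W)$ almost surely. Call this vector $\zeta$. Two applications of Lemma 2, followed by the Cauchy–Schwarz inequality, give

$$2d\,e^{-kh/d}\le E[\zeta\cdot(U_0+U_k)]\le\sqrt d\,\sqrt{2d(1+r_k)}.$$

Squaring proves (4). Since $E|U_k-U_0|^2=2d(1-r_k)$, (5) follows. □

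*Proof of Theorem 3.* (i) Some $u^i$ has lag-one autocorrelation at least $r_1$, so the gap is at most $1-r_1\le4h/d$. Let $\nu$ be the average of the spectral measures of $u^1,\dots,u^d$. It is a probability measure on $[-1,1]$ with mean $r_1$. By Jensen's inequality and (4),

$$\frac1d\sum_i\gamma_{u^i}^2=\int\frac{1+t}{1-t}\,\nu(dt)\ge\frac{1+r_1}{1-r_1}\ge\frac1{e^{2h/d}-1},$$

where infinite values are allowed. Finally, $1/(e^t-1)\ge1/t-1/2$ for $t>0$.

(ii) Put $\lambda=(n^{2/d}-1)/2$. Independently of the sampler, choose the random function

$$g(x)=\sqrt2\cos(\omega\cdot u(x)+\vartheta),$$

where $\omega\sim\mathrm N(0,\lambda I_d)$ and $\vartheta$ is independent and uniform on a full period. Write $\tilde E$ for the average over $(\omega,\vartheta)$. Then

$$\tilde E\,g(x)g(y)=\exp\{-\lambda|u(x)-u(y)|^2/2\}.$$

Since $u$ is standard normal under $\pi$, we obtain $\tilde E(E_\pi g)^2=(1+2\lambda)^{-d/2}=1/n$ and $\tilde E\operatorname{Var}_\pi g\le1$. Jensen's inequality and (5) give

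$$\tilde E\operatorname{Cov}(g(X_i),g(X_j))\ge e^{-4\lambda h|i-j|}-1/n. \tag{7}$$

For any probability measure $\mu$ on $[0,b]$,

$$\iint e^{-|t-t'|}\,\mu(dt)\,\mu(dt')\ge\frac1{1+b/2}. \tag{8}$$

Indeed, let $w$ be one half of the sum of Lebesgue measure on $[0,b]$ and unit masses at $0$ and $b$. It has total mass $1+b/2$, and $\int e^{-|t-t'|}w(dt')=1$ for $t\in[0,b]$. Then (8) is the Cauchy–Schwarz inequality for $\mu$ and $w$ with respect to this positive definite kernel.

Sum (7) over $0\le i,j<n$ and apply (8) with $b=4\lambda hn$ to get

$$\tilde E\,[n\operatorname{Var}(\bar g_n)]\ge\frac1{1/n+2\lambda h}-1.$$

The conditions on $n$ give $2\lambda\le4(\log n)/d$ and $1/n\le h(\log n)/d$. The right side is therefore at least $d/(5h\log n)-1$. If this number is not positive, there is nothing to prove. Otherwise, since $\tilde E\operatorname{Var}_\pi g\le1$, some realization of $g$ has the stated property.

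(iii) Taking $k=T$ in (4) gives $T\ge d/(8h)$. Thus $n=8T^2$ meets the conditions of (ii). For the function supplied there,

$$\big|\gamma_g^2-n\operatorname{Var}(\bar g_n)\big|\le\frac2n\sum_{k\ge1}k\,2^{-\lfloor k/T\rfloor}\operatorname{Var}_\pi g\le\frac{8T^2}n\operatorname{Var}_\pi g=\operatorname{Var}_\pi g.$$

(iv) Put $Z=X_k-X_0$. Since $V_0$ is independent of $X_0$, (6) gives $I(X_0;Z)\le kh$. Lemma 3, with $W=Z$ and constant $V$ and $V'$, gives $I(X_k;Z)\le kh$.

By the minorization, the law of $(X_0,X_k)$ dominates a product measure of mass $1/L$. We can therefore adjoin a regeneration indicator $\delta$ such that $\Pr(\delta=1)=1/L$ and $X_0,X_k$ are independent given $\delta=1$. Note that $H(\delta)\le L^{-1}\log(eL)$. For $j\in\{0,k\}$,

$$L^{-1}I(X_j;Z\mid\delta=1)\le I\big(X_j;(Z,\delta)\big)\le kh+H(\delta).$$

Thus $I(X_j;Z\mid\delta=1)\le J:=khL+\log(eL)$.

Now work conditionally on $\delta=1$. Both $X_0$ and $X_k$ still have densities. Let $U$ and $U'$ be their normal scores under these densities, and let $\zeta$ be their common normal scores given $Z$. As $U$ and $U'$ are independent, Lemma 2 yields

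$$2d\,e^{-J/d}\le E[\zeta\cdot(U+U')]\le\sqrt2\,d.$$

Hence $J\ge(d/2)\log2$. □

For a trained sampler the normal scores depend on the pilot sample, and we must show that they still vary enough with the current state. The reason is that they treat the current state and the pilot draws symmetrically.

**Lemma 4.** *Let $Y_0,\dots,Y_M$ be independent draws from $\pi$, let $1\le m\le M$, and put $Y=(Y_1,\dots,Y_m)$. Let $U=U(Y_0\mid Y_1-Y_0,\dots,Y_M-Y_0)$. Then for each $i$,*

$$\operatorname{Var}(U^i\mid Y)\le(M+1-m)\,E\big[\operatorname{Var}(U^i\mid Y_1,\dots,Y_M)\mid Y\big] \tag{9}$$

*and*

$$E\big[E(U^i\mid Y)^2\big]\le\frac m{M+1}. \tag{10}$$

*Proof.* Put $\Lambda(\theta)=\prod_{j=0}^M\pi(Y_j+\theta)$. The conditional density of $Y_0$ given the differences, evaluated at $Y_0+\theta$, is proportional to $\Lambda(\theta)$. Thus, almost surely,

$$\Psi(U^i)=\frac{\int_{\{\theta^i\le0\}}\Lambda(0,\dots,0,\theta^i,\dots,\theta^d)\,d\theta^i\cdots d\theta^d}{\int\Lambda(0,\dots,0,\theta^i,\dots,\theta^d)\,d\theta^i\cdots d\theta^d}.$$

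This is a symmetric function of $Y_0,\dots,Y_M$.

Given $Y$, apply the inequality of Efron and Stein [1981] to the other $M+1-m$ variables. It bounds the variance by the sum of the expected conditional variances in the individual variables. These terms are equal by symmetry, which proves (9).

Next, let $\sigma_j^2$ be the total variance of the terms of order $j$ in the Hoeffding [1948] decomposition of $U^i$, so that $\sum_{j\ge1}\sigma_j^2=1$. By symmetry, the left side of (10) equals

$$\sum_{j=1}^m\sigma_j^2\binom mj\Big/\binom{M+1}j\le\frac m{M+1}.\qquad\square$$

Variance inequalities of the type (10) were used for entropy power inequalities by Madiman and Barron [2007].

*Proof of Theorem 4.* Fix $M\ge m$. Adjoin further draws $Y_{m+1},\dots,Y_M$ from $\pi$, independent of everything else, and add their relative positions to the memory. The sampler ignores them. It still has cost $h$, since conditioning cannot increase entropy.

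Let $U_n$ be the normal scores for the enlarged memory. They do not depend on $B_n$, and $U_0$ is the vector in Lemma 4 with $Y_0=X_0$. Given $Y_1,\dots,Y_M$, the variables $U_0^i$ and $U_k^i$ are the same function of $X_0$ and $X_k$, respectively. The conditional law of $(X_0,X_k)$ depends only on $Y$. Therefore

$$E\big[(U_k^i-U_0^i)^2\mid Y_1,\dots,Y_M\big]\ge2G_k(Y)\operatorname{Var}(U_0^i\mid Y_1,\dots,Y_M).$$

Sum over $i$, take expectations, and use (5) and (9). This gives

$$E\Big[G_k(Y)\sum_i\operatorname{Var}(U_0^i\mid Y)\Big]\le4kh\,(M+1-m). \tag{11}$$

Let $\chi$ be the indicator of $\{G_k(Y)\ge\eta\}$, and put $p=E\chi$. Since $|U_0|^2$ has mean $d$ and variance $2d$, the Cauchy–Schwarz inequality gives $E[\chi|U_0|^2]\ge pd-\sqrt{d/2}$. Together with (10), this shows that

$$E\Big[\chi\sum_i\operatorname{Var}(U_0^i\mid Y)\Big]\ge pd-\sqrt{d/2}-\frac{md}{M+1}.$$

Put $a=4kh/(\eta d)$. Comparison with (11) yields

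$$p\le a(M+1-m)+\frac m{M+1}+\frac1{\sqrt{2d}}.$$

The claimed bound is $2\sqrt{am}+1/\sqrt{2d}$, which is trivial if $am\ge1$. Otherwise choose $M+1=\lceil\sqrt{m/a}\,\rceil$, which exceeds $m$. Each of the first two terms is then at most $\sqrt{am}$. □

## 4 Metropolis and Slice Samplers

### 4.1 Standard algorithms

*Random walk Metropolis.* Here $h=\log2$. For every target density and every increment distribution, the spectral gap is at most $2.78/d$, and the normal scores have average asymptotic variance at least $0.72d-1/2$.

This order is attained. Let $\pi$ be uniform on $[0,1]^d$, and propose adding a uniform variable on $[-1,1]$ to a randomly chosen coordinate. That coordinate is refreshed with probability $1/2$, so the gap is exactly $1/(2d)$.

Nonreversible versions, such as the guided walk of Gustafson [1998] and deterministic scans of random walk updates, also cost $\log2$ per accept-reject decision. Theorem 2 and parts (ii)–(iv) of Theorem 3 apply to them.

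*Multiple proposals.* Suppose that a reversible sampler draws $K$ increments, each with a law that does not depend on the state, and selects one of them or stays put. The selection rule is arbitrary and may use gradients. Then

$$\text{spectral gap}\le\frac{4\log(K+1)}d.$$

If the joint law of the increments does not depend on the state, this is Theorem 3(i). In general, the law of the displacement given $X_0$ is at most $K+1$ times a fixed probability measure. Hence $I(X_0;X_1-X_0)\le\log(K+1)$, and the proof of Theorem 2 applies with $W=X_1-X_0$. Compared with Theorem 3 of Pozza and Zanella [2024], the bound needs neither log-concavity nor normal increments, and it replaces $\kappa(\log K+\log d)^2$ by $\log(K+1)$.

*Slice samplers.* The simple slice sampler studied by Hobert et al. [2002] draws exactly from a slice. In practice one uses the stepping-out, doubling and shrinkage procedures of Neal [2003]. These ask only whether points at chosen offsets from the current state lie in the slice, so (3) holds with $c$ equal to the mean number of such tests. If the update is reversible and untrained, some normal score requires at least $0.72d-c/2$ tests per effective draw, on every target.

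*Trained samplers.* Theorem 4 covers independence and autoregressive Metropolis–Hastings samplers whose proposals are fitted to the pilot positions, as well as Metropolis samplers preconditioned by a transport map fitted to them. In each case $h=\log2$, and Remark 3 applies if the fit does not commute with translations. The theorem also covers elliptical slice sampling [Murray, Adams, and MacKay, 2010] around a fitted normal distribution, with $h$ given by (3).

*Remark 5.* For random walk Metropolis with spherically symmetric increments and a target of finite variance, an elementary argument gives a better constant. Center $\pi$. An increment $z$ is accepted with probability

$$\int\min\{\pi(x),\pi(x+z)\}\,dx\le\pi\big\{x:|x\cdot z|\ge|z|^2/2\big\},$$

as one sees by bounding the minimum by $\pi(x)$ when $x\cdot z<-|z|^2/2$ and by $\pi(x+z)$ otherwise. Conditioning on $X_0$ and on the length of the increment gives

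$$E|X_1-X_0|^2\le c_d\,E|X_0|^2,\qquad c_d=\sup_{t>0}4t^2\Pr(|\Theta^1|\ge t),$$

where $\Theta$ is uniform on the unit sphere. The argument for Theorem 3(i) now shows that

$$\sum_i\gamma_{x^i}^2\ge(4/c_d-1)\sum_i\operatorname{Var}_\pi x^i.$$

Since $\sqrt d\,\Theta^1$ is asymptotically standard normal with bounded fourth moment, $d\,c_d\to\sup_l2l^2\Psi(-l/2)\approx1.326$. Thus the efficiency $0.331/d$ found for normal targets by Gelman, Roberts, and Gilks [1996] is, to first order, an upper bound for all these targets. Sherlock and Roberts [2009] give exact formulas when the target is spherical and unimodal.

### 4.2 An example

We use the strong functional representation lemma of Li and El Gamal [2018, Theorem 1]. In natural logarithms, it implies the following. If $I(R;Z)=J<\infty$, then one can construct $Z$ as a function of $R$ and an independent seed $\xi$ so that

$$H(Z\mid\xi)\le J+\log(1+J)+4.$$

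In particular, $Z$ is discrete given $\xi$, and its index among the possible values can serve as an answer.

Let $\pi=\mathrm N(0,I_d)$, let $0\le r<1$, and consider the reversible chain

$$X_{n+1}=rX_n+\sqrt{1-r^2}\,\epsilon_{n+1},$$

with independent standard normal innovations. Its spectral gap is $1-r$. Suppose that $m\ge0$ pilot draws are available, and let $R$ be the mean of $X_n,Y_1,\dots,Y_m$. The vector $X_n-R$ is a function of the memory, and

$$X_{n+1}-X_n=-(1-r)(X_n-R)+Z,\qquad Z=-(1-r)R+\sqrt{1-r^2}\,\epsilon_{n+1}.$$

Since $R\sim\mathrm N(0,I_d/(m+1))$,

$$J=I(R;Z)=\frac d2\log\Big(1+\frac{1-r}{(1+r)(m+1)}\Big).$$

Generating $Z$ by the representation above, with a fresh seed at each step, realizes the chain as a sampler of cost $h=J+\log(1+J)+4$. Its answers are not density comparisons, so the example establishes sharpness within the class defined in Section 2.

First take $m=0$. The normal scores are the coordinates, and

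$$r_1=2e^{-2J/d}-1,\qquad\gamma^2_{u^i}=\frac1{e^{2J/d}-1}.$$

These are the bounds of Theorem 2 and Theorem 3(i) with $J$ in place of $h$. Letting $J\to\infty$ with $J/d\to0$ shows that the constant 4 in (4) cannot be reduced. When $r=0$, the chain regenerates at every step at cost $(d/2)\log2+O(\log d)$, so the leading term in Theorem 3(iv) is also exact.

Finally, let $1\le m\le d-1$ and $(m+1)/d\le1-r\le1$. Then

$$h\le2J+4\le\frac{5(1-r)d}{m+1}.$$

For almost every pilot sample, the spectral gap is therefore at least $h(m+1)/(5d)$. Hence the order $hm/d$ in Theorem 4 cannot be improved.
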